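# Optimal Number of Sampling Rates in a Linear System with Quadratically Decreasing SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the energy of a linear sensing system is fixed and sampling noise is the only noise, the SNR of a measurement is quadratic in its duration. Lu, Dai and Eldar optimised the number of measurements in this model, with all measurements equally long. We ask what is gained by mixing several durations, that is, several sampling rates. The signal has i.i.d. elements from a known distribution of finite variance, the measurements are non-adaptive, and the dimension may be arbitrarily large.

For a finite alphabet, each additional rate is worth one exponentiation. With $L$ rates, the smallest mean squared error (MSE) over all matrices and decoders is the reciprocal of a tower of $L$ exponentials, and we find the exact leading term at the top of the tower at high SNR. For a general distribution, the MSE can be made arbitrarily small with finite energy if and only if the square root of the scalar MMSE function is integrable. Moreover, multi-rate Gaussian matrices with approximate message passing (AMP) match every system up to universal constant factors in energy and MSE. For Bernoulli-Gaussian signals at high SNR, two rates are asymptotically optimal for AMP, and their gain over one rate is unbounded as the signal becomes sparser.

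**Index Terms:** Approximate message passing, compressed sensing, multi-rate sampling, state evolution.

## I. Introduction

In linear estimation, the cost of acquiring a signal is usually identified with the number $m$ of measurements. Lu, Dai and Eldar [1] observed that the accounting is different for an energy-limited sampling circuit. Faster sampling leaves less signal energy for each sample and also increases the thermal noise. The SNR per sample is then proportional to $1/m^2$, and the MSE is smallest at a finite $m$. They studied this optimum for a Gaussian matrix and the AMP decoder [2], with Gaussian, Bernoulli-Gaussian and three-point least-favorable signals.

That design divides the observation window into equal slots, but the noise model does not require this. A slot of twice the length has four times the SNR. Short slots are efficient while much of the signal is unknown, and long slots are efficient once the residual error is small. This paper asks how many different slot lengths should be used, and what accuracy they make possible. We keep the assumptions of [1] on energy and noise, and allow any non-adaptive matrix and any decoder.

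Let $B=1/\sigma_0$, where $\sigma_0^2$ is the noise base level, and let $\mathrm{Err}_L(B)$ be the smallest MSE with $L$ rates. Consider first i.i.d. real signals on a finite alphabet with minimum distance $d$ and entropy $H$. We prove that for fixed $L$,
$$
\underbrace{\log\cdots\log}_{L}\frac1{\mathrm{Err}_L(B)}\sim\frac{d^2}{8H}B^2\log B\qquad(B\to\infty).
$$
AMP attains a tower of the same height, with a top term of order $B^2$ that we also determine exactly. At a fixed $B$ above a threshold, $\log^*(1/D)+O(1)$ rates are necessary and sufficient for MSE $D$.

For an arbitrary distribution of finite variance, let $\psi(s)$ be the MMSE of one element in Gaussian noise at SNR $s$, and put
$$
J=\int_0^\infty\sqrt{\psi(s)}\,ds .
$$
With no limit on the number of rates, the threshold on $B$ for vanishing MSE lies between $J/\pi$ and $2J$. We also show that for every $c>4$, AMP with budget $cB$ comes within a factor $c/(c-4)$ of the MSE of any system with budget $B$. We do not claim that these three constants are optimal.

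Earlier comparisons of AMP with optimal decoding mostly concern a given matrix ensemble. The optimal error for i.i.d. Gaussian matrices was obtained in [3], [4], and spatial coupling lets AMP reach the information-dimension threshold [5]. Optimal linear encoders are studied in [6], and [7] bounds the number of measurements needed by any matrix for a given distribution. The closest work on unequal noise levels is [8], which gives sufficient conditions for sparse recovery from samples of two qualities. None of these works optimises sample qualities under a time and energy budget, and to our knowledge the results above are new.

Our converses use side information, in the spirit of the genie bounds of [9], together with the I-MMSE identity [10]. Errors that decay as towers of exponentials are known for Gaussian channels with feedback [11]. No feedback is used here.

Section II describes the model and Section III the multi-rate AMP algorithm. Section IV treats finite-alphabet, Bernoulli-Gaussian and Gaussian signals in the real domain, and Section V gives the complex versions. Section VI contains the bounds for general distributions.

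## II. System Model

### A. Quadratically Decreasing SNR with Unequal Slots

Let $\mathbf x\in\mathbb R^n$ have i.i.d. elements from a known distribution $p_x$ with mean zero and variance $V\in(0,\infty)$. Measurement $i$ occupies a slot of length $t_i>0$, and we observe $\mathbf A\mathbf x+\mathbf w$, where
$$
\sum_{i=1}^m t_i\le1,\qquad \mathbb E\|\mathbf A\|_F^2\le n,\qquad w_i\sim\mathcal N\Big(0,\frac{\sigma_0^2}{nt_i}\Big).\tag{1}
$$
The $w_i$ are independent of each other and of $\mathbf x$. The matrix may be deterministic or random. It is independent of $(\mathbf x,\mathbf w)$ and known to the decoder. For $t_i=1/m$ the noise variance is $(m/n)\sigma_0^2$, as in [1].

The *number of rates* is the number of distinct $t_i$. We call $B=1/\sigma_0$ the *budget*. Multiplying the energy by $c^2$ is equivalent to multiplying $B$ by $c$.

Let $\mathrm{Err}_L(B)$ be the infimum of $\frac1n\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2$ over all $n$, all systems (1) with at most $L$ rates, and all decoders. Define
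$$
\mathrm{Err}(B)=\inf_L\mathrm{Err}_L(B),\qquad B_0=\inf\{B:\mathrm{Err}(B)=0\},
$$
with $\inf\emptyset=\infty$.

### B. Schedules

Dividing each measurement by its noise standard deviation gives
$$
\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I).
$$
Group the rows by slot length. Suppose that group $\ell$ has $m_\ell=n\delta_\ell$ rows, and define its *gain* $\gamma_\ell$ by $\gamma_\ell^2=\mathbb E\|\boldsymbol\Phi_\ell\|_F^2/m_\ell$. Groups of zero gain are discarded. We call the finite list of pairs $(\delta_\ell,\gamma_\ell)$ a *schedule*, and $\sum_\ell\delta_\ell\gamma_\ell$ its *cost*.

If group $\ell$ has slot length $\tau_\ell$ and $P_\ell=\mathbb E\|\mathbf A_\ell\|_F^2$, then $\delta_\ell\gamma_\ell=B\sqrt{m_\ell\tau_\ell}\sqrt{P_\ell/n}$. The Cauchy–Schwarz inequality gives
$$
\sum_\ell\delta_\ell\gamma_\ell\le B.\tag{2}
$$
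Conversely, any grouped matrix $\boldsymbol\Phi$ satisfying (2) arises from (1), with $\tau_\ell=\gamma_\ell/(nB)$ and $\mathbf A_\ell=\boldsymbol\Phi_\ell/\sqrt{B\gamma_\ell}$. We therefore work with (2). Stacking two systems adds their costs, and repeating a system block-diagonally preserves its schedule.

To each schedule we associate the concave function
$$
G(E)=\sum_\ell\delta_\ell\log(1+\gamma_\ell^2E).\tag{3}
$$
Logarithms are natural. We write $\log^{(k)}$ for the $k$-fold logarithm, and $\log^*u$ for the least $k$ with $\log^{(k)}u\le1$.

### C. The Scalar Channel

For independent $X\sim p_x$ and $Z\sim\mathcal N(0,1)$, let $\psi(s)$ be the MMSE of $X$ given $\sqrt sX+Z$. This function is continuous and strictly decreasing, with $\psi(0)=V$ and $0<\psi(s)\le1/s$ [12]. Let $S$ be its inverse on $(0,V]$, extended by $S(E)=0$ for $E>V$. Put
$$
M=\sup_{s>0}s\psi(s)\le1 .
$$

## III. Approximate Message Passing

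The *Gaussian system* of a schedule has $\lfloor n\delta_\ell\rfloor$ rows in group $\ell$, with i.i.d. $\mathcal N(0,\gamma_\ell^2/n)$ elements. Let $\gamma_{(i)}$ be the gain of row $i$. We use generalised AMP [13], started from $\mathbf x^0=\mathbf 0$ and $\mathbf r^{-1}=\mathbf 0$:
$$
r_i^t=\frac{y_i-(\boldsymbol\Phi\mathbf x^t)_i+b_t\gamma_{(i)}^2r_i^{t-1}}{1+\gamma_{(i)}^2E_t},\qquad
\boldsymbol\beta^t=\mathbf x^t+\frac{\boldsymbol\Phi^T\mathbf r^t}{s_t},\qquad
\mathbf x^{t+1}=\eta_t(\boldsymbol\beta^t).
$$
Here $b_0=0$, $b_{t+1}=\frac1{ns_t}\sum_j\eta_t'(\beta_j^t)$, and
$$
E_0=V,\qquad s_t=G'(E_t),\qquad E_{t+1}=\mathbb E\big(\eta_t(X+Z/\sqrt{s_t})-X\big)^2 .
$$
For Lipschitz $\eta_t$, a fixed schedule and fixed $t$, state evolution states that $\|\mathbf x^t-\mathbf x\|^2/n\to E_t$ almost surely as $n\to\infty$ [14, Theorem 1 and Section 3.5]. For bounded $\eta_t$ the expectations also converge.

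Bounded smooth Lipschitz functions approximate the posterior mean in $L^2$. AMP therefore approaches every iterate of
$$
E_{t+1}=\psi(G'(E_t)).\tag{4}
$$
The map in (4) is continuous and increasing, with values in $(0,V)$. Its iterates decrease to its largest fixed point $E_\infty$, which satisfies $G'(E_\infty)=S(E_\infty)$.

Let $\mathrm{Err}^{\rm AMP}_L(B)$ be the infimum of $E_\infty$ over schedules with at most $L$ groups and cost at most $B$. Define $\mathrm{Err}^{\rm AMP}(B)$ and $B_0^{\rm AMP}$ as in Section II-A. Then $\mathrm{Err}_L\le\mathrm{Err}_L^{\rm AMP}$.

**Lemma 1.** *For $D>0$, we have $E_\infty\le D$ if and only if $G'(E)>S(E)$ for all $E>D$.*

*Proof.* The fixed points of (4) are the zeros of the continuous function $G'-S$, which is positive for $E\ge V$. ∎

## IV. Analysis in the Real Domain

### A. Finite Alphabets

Suppose that $p_x$ is supported on $q\ge2$ points, with minimum distance $d$, diameter $\Delta$ and entropy $H$. An example is the three-point least-favorable distribution of [1] with finite amplitude.

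**Theorem 2.** *(a) For every fixed $L\ge1$, as $B\to\infty$,*
$$
\log^{(L)}\frac1{\mathrm{Err}_L(B)}\sim\frac{d^2}{8H}B^2\log B,\qquad
\log^{(L)}\frac1{\mathrm{Err}^{\rm AMP}_L(B)}\sim\frac{d^2}{8M}B^2 .
$$
*(b) We have $\mathrm{Err}_L(B)>0$ for all finite $L$ and $B$. For fixed $B>B_0$,*
$$
\log^*\frac1{\mathrm{Err}_L(B)}=L+O(1)\qquad(L\to\infty),
$$
*where the constant depends on $p_x$ and $B$. The same holds for $\mathrm{Err}^{\rm AMP}_L(B)$ when $B>B_0^{\rm AMP}$.*

Both thresholds are finite, by Theorem 10 below. The proof of Theorem 2 uses three lemmas and two elementary estimates, which are derived in the Appendix.

Put $a=d^2/8$ and $\chi(s)=H(X\mid\sqrt sX+Z)$. The function $\chi$ is convex and decreasing, and
$$
\log\psi(s)\sim\log\chi(s)\sim-as\qquad(s\to\infty).\tag{5}
$$
Next, let $f_c^{(k)}$ be the $k$-fold iterate of $f_c(u)=e^{cu}$, where $c>0$. For all $u$ above a constant depending on $c$,
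$$
\big|\log^{(k)}f_c^{(k)}(u)-cu\big|\le2|\log c|\qquad\text{for every }k\ge1.\tag{6}
$$
We also define
$$
\lambda(p)=p\log\frac{eq}p,\qquad F(D)=\lambda\big(\min\{1,4D/d^2\}\big),\qquad
\omega(\gamma)=\sup_{g\ge\gamma}\frac{\log(1+g^2V)}{2g}.
$$
The function $\lambda$ is concave and increasing on $[0,1]$, and $\omega(\gamma)\sim(\log\gamma)/\gamma$ as $\gamma\to\infty$.

The converse rests on a conflict between the groups. Those of low gain must leave some entropy unresolved, and those of very high gain have too few rows to resolve it.

**Lemma 3.** *Fix $\xi\in(0,1)$. There is $u_0=u_0(p_x,\xi)$ with the following property. Suppose that a system has cost at most $B$, at most $L$ groups, smallest gain $\gamma_1$ and MSE $D$. Then*
$$
B\,\omega(\gamma_1)\ge H-F(D),\tag{7}
$$
*and for every $U\ge\max\{aB\gamma_1,B,u_0\}$,*
$$
1/D\le f_{1+\xi}^{(L)}(U).\tag{8}
$$

*Proof.* We may assume that there are exactly $L$ groups, with $\gamma_1\le\dots\le\gamma_L$. Put $\gamma_0=0$, $\gamma_{L+1}=\infty$ and $\omega(\infty)=0$. All entropies below are conditioned on $\boldsymbol\Phi$. Let $\mathbf y^{\le j}$ be the measurements of the first $j$ groups, and $\mathbf y^{>j}$ the rest.

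Given the other elements of $\mathbf x$, the vector $\mathbf y^{\le j}$ is equivalent to a scalar Gaussian observation of $x_k$. Its SNR is the squared norm of column $k$ restricted to these groups. The mean of this SNR over $k$ and $\boldsymbol\Phi$ is $\sum_{\ell\le j}\delta_\ell\gamma_\ell^2\le B\gamma_j$. The chain rule and Jensen's inequality give
$$
H(\mathbf x\mid\mathbf y^{\le j})\ge n\chi(B\gamma_j).
$$
The Gaussian maximum-entropy bound and Jensen's inequality give
$$
I(\mathbf x;\mathbf y^{>j}\mid\mathbf y^{\le j})\le\frac n2\sum_{\ell>j}\delta_\ell\log(1+\gamma_\ell^2V)\le nB\,\omega(\gamma_{j+1}).
$$
Rounding $\hat{\mathbf x}$ to the alphabet gives an average symbol error probability of at most $4D/d^2$. Fano's inequality therefore yields $H(\mathbf x\mid\mathbf y)\le nF(D)$. Combining the three bounds,
$$
\chi(B\gamma_j)\le B\,\omega(\gamma_{j+1})+F(D),\qquad0\le j\le L.\tag{9}
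$$
The case $j=0$ is (7).

Let $\rho=1+\xi/4$. By (5) and the definitions, there is $C=C(p_x,\xi)$ such that, for all arguments,
$$
\chi(u/a)\ge e^{-\rho u}/C,\qquad\omega(\gamma)\le C\gamma^{-1/\rho},\qquad F(D)\le CD^{1/\rho}.
$$
Suppose that $aB\gamma_j\le u$, where $u\ge\max\{B,u_0\}$. One of the terms on the right of (9) is at least $e^{-\rho u}/(2C)$. Hence either
$$
1/D\le(2C^2)^\rho e^{\rho^2u},
$$
or $j<L$ and
$$
aB\gamma_{j+1}\le aB(2C^2B)^\rho e^{\rho^2u}.
$$
Since $B\le u$ and $\rho^2<1+\xi$, both right sides are at most $f_{1+\xi}(u)$ when $u_0$ is large. Start with $j=1$ and $u=U$, and iterate. The first alternative occurs for some $j\le L$, which proves (8). ∎

For achievability, we add a sequence of groups with rapidly growing gains. Each exponentiates the accuracy at very little cost.

**Lemma 4.** *Fix $\xi\in(0,1/4)$ and let $c=1-4\xi$. For sufficiently small $D_0>0$, define $D_{i+1}=\exp(-D_i^{-c})$, so that*
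$$
\log(1/D_k)=f_c^{(k)}\big(\log(1/D_0)\big).\tag{10}
$$
*For every $k$ there is a schedule with $k$ groups and cost at most $2D_0^\xi$ such that*
$$
G'(E)>S(E)\quad\text{and}\quad\tfrac12G(E)>\lambda(4E/d^2)\qquad\text{for }D_k<E\le D_0.
$$

*Proof.* For $0\le i<k$, give group $i$ the gain $D_i^{2\xi-1}$ and the cost $D_i^\xi$. For small $D_0$ the costs at least halve at each step, so their sum is at most $2D_0^\xi$.

Let $D_{i+1}<E\le D_i$. The contribution of group $i$ to $G'(E)$ is at least
$$
\tfrac12\min\{D_i^{3\xi-1},\,D_i^{1-\xi}/E\}\ \ge\ \tfrac12\min\{D_0^{-\xi}\log(1/E),\,E^{-\xi}\}.
$$
For small $D_0$ this is at least $(2/a)\log(1/E)$. By (5), $S(E)\sim a^{-1}\log(1/E)$ as $E\to0$, which gives the first inequality. Concavity gives $G(E)/2\ge EG'(E)/2\ge(E/a)\log(1/E)$. Since $\lambda(4E/d^2)\sim(E/2a)\log(1/E)$, the second follows. ∎

To go beyond AMP we use a standard union bound.

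**Lemma 5.** *Consider the Gaussian system of a fixed schedule. Let $\mathcal T_n$ be a list of at most $e^{nR}$ vectors over the alphabet, with $(\mathbf x,\mathcal T_n)$ independent of $(\boldsymbol\Phi,\mathbf z)$. Suppose that, with probability tending to one, $\mathcal T_n$ contains $\mathbf x$ and lies within Hamming distance $np_1$ of $\mathbf x$. If*
$$
\tfrac12G(d^2p/4)>\min\{R,\lambda(p)\}\qquad\text{for }p_0<p\le p_1,\tag{11}
$$
*then minimising $\|\mathbf y-\boldsymbol\Phi\mathbf x'\|$ over $\mathbf x'\in\mathcal T_n$ gives MSE at most $\Delta^2p_0+o(1)$ as $n\to\infty$.*

*Proof.* Condition on $(\mathbf x,\mathcal T_n)$. A candidate $\mathbf x'$ at Hamming distance $np$ fits at least as well as $\mathbf x$ with probability at most
$$
\mathbb E\,e^{-\|\boldsymbol\Phi(\mathbf x-\mathbf x')\|^2/8}\le\prod_\ell(1+\gamma_\ell^2d^2p/4)^{-\lfloor n\delta_\ell\rfloor/2}=e^{-nG(d^2p/4)/2+O(1)}.
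$$
There are at most $e^{n\min\{R,\lambda(p)\}}$ such candidates. For any $p'>p_0$, inequality (11) holds with a uniform margin on $[p',p_1]$. The probability of at least $np'$ symbol errors therefore tends to zero. ∎

*Proof of Theorem 2.*

**Converse for (a).** Errors above $1/B$ satisfy the required bounds trivially, so let $D\le1/B$. Then (7) gives $\gamma_1\le(1+o(1))B\log B/H$, uniformly over systems. Apply (8) with $U=(1+\xi)aB^2\log B/H$, use (6), and let $\xi\to0$. This is the converse for $\mathrm{Err}_L$.

For AMP, let $s_*$ attain $M$ and put $E_*=\psi(s_*)$. If $E_\infty\le1/B<E_*$, Lemma 1 gives
$$
M=E_*S(E_*)<E_*G'(E_*)\le\sum_\ell\delta_\ell\le B/\gamma_1 .
$$
The Gaussian systems of this schedule have errors arbitrarily close to $E_\infty$. We may therefore apply (8) with $U=aB^2/M$, and conclude in the same way.

**Achievability for (a) with AMP.** Take a first group with $\delta=(1+\xi)M$ and $\gamma=(B-1)/\delta$. With $s=S(E)$, the condition $G'(E)>S(E)$ for this group reads
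$$
s\psi(s)+s/\gamma^2<(1+\xi)M .
$$
It holds for $s<\xi M\gamma^2$ by the definition of $M$. For large $B$ it also holds for $\xi M\gamma^2\le s<M\gamma^2$, because $s\psi(s)\to0$. Thus it holds for all $E>D_0:=\psi(M\gamma^2)$, and
$$
\log(1/D_0)\sim\frac{aB^2}{(1+\xi)^2M}.
$$
Add $L-1$ groups from Lemma 4, whose total cost is below $1$ for large $B$. Lemma 1 gives $E_\infty\le D_{L-1}$. By (6) and (10),
$$
\log^{(L)}(1/D_{L-1})\ge(1-4\xi)\log(1/D_0)-O(1).\tag{12}
$$
Letting $\xi\to0$ gives the claim.

**Achievability for (a) with an unrestricted decoder.** Let $\mathcal T_n$ be a typical set, with $R=(1+\xi)H$ and $p_1=1$. Take a first group with
$$
\gamma=\frac{B\log B}{(1+3\xi)H},\qquad\delta=\frac{(1+2\xi)H}{\log\gamma}.
$$
Its cost is below $B-1$ for large $B$. Put $D_0=\exp(-(1-\xi)a\delta\gamma^2)$ and
$$
g(p)=\tfrac12G(d^2p/4)=\tfrac\delta2\log(1+2a\gamma^2p).
$$
The ratio $g(p)/p$ is decreasing. For large $B$, we check (11) for $p>4D_0/d^2$ in three ranges.

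- If $p\ge(\log\gamma)^{-2}$, then $g(p)\ge(1+2\xi-o(1))H>R$.
- If $\gamma^{-3}\le p\le(\log\gamma)^{-2}$, then $g(p)/p\ge H(\log\gamma)^2>\log(eq/p)$.
- If $4D_0/d^2<p\le\gamma^{-3}$, then $g(p)/p\ge(1-o(1))a\delta\gamma^2>\log(eq/p)$.

Adding $L-1$ groups from Lemma 4 extends (11) to $p>4D_{L-1}/d^2$. Lemma 5 gives $\mathrm{Err}_L(B)\le4\Delta^2D_{L-1}/d^2$. Now use (12) and let $\xi\to0$.

**Part (b).** Fix $B$. Either $F(D)>H/2$, which bounds $D$ away from zero, or (7) bounds $\gamma_1$ by a constant. Hence $1/\mathrm{Err}_L(B)\le f_{3/2}^{(L)}(U)$ for some $U$ independent of $L$. This proves positivity. With (6) it also gives $\log^*(1/\mathrm{Err}_L(B))\le L+O(1)$, and the same bound for AMP follows.

Let $B>B'>B_0^{\rm AMP}$. Take $\xi=1/8$, and choose $D_0$ in Lemma 4 with $2D_0^\xi\le B-B'$. Some schedule of cost at most $B'$, with $L_0$ groups say, has $E_\infty\le D_0$. Lemmas 1 and 4 give $\mathrm{Err}^{\rm AMP}_{L_0+k}(B)\le D_k$ for all $k$.

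If instead $B>B'>B_0$, choose $D_0$ in the same way. Take a system with cost at most $B'$, $L_0$ groups and MSE below $D_0/2$. Repeat it independently on many blocks and round the estimate. By the law of large numbers, the Hamming ball of radius $2nD_0/d^2$ about the rounded estimate contains $\mathbf x$ with probability tending to one. Use this ball as the list in Lemma 5, with $R=\log q$, $p_1=4D_0/d^2$ and the $k$ groups of Lemma 4. This gives $\mathrm{Err}_{L_0+k}(B)\le4\Delta^2D_k/d^2$.

In both cases the result follows from $\log^*(1/D_k)=k+O(1)$. ∎

The added groups are small: group $i$ of Lemma 4 has about $nD_i^{1-\xi}$ rows. They barely change the number of measurements, but they require a large dimension.

### B. Bernoulli-Gaussian Distribution

Let each element be $\mathcal N(0,\sigma_x^2)$ with probability $\epsilon\in(0,1)$, and zero otherwise. Then $s\psi(s)\to\epsilon$ as $s\to\infty$ [15].

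**Proposition 6.** *Let $\delta_*=\max\{2\epsilon,M\}$. As $B\to\infty$,*
$$
B^2\,\mathrm{Err}_1^{\rm AMP}(B)\to\frac{\epsilon\delta_*^2}{\delta_*-\epsilon},\qquad
B^2\,\mathrm{Err}_2^{\rm AMP}(B)\to4\epsilon^2,\qquad
B^2\,\mathrm{Err}^{\rm AMP}(B)\to4\epsilon^2 .
$$
*The ratio of the first limit to the second tends to infinity as $\epsilon\to0$.*

*Proof.* Put $\kappa(E)=ES(E)$. Then $\kappa\le M$, and $\kappa(E)\to\epsilon$ as $E\to0$. For the lower bounds it suffices to consider schedules with $E_\infty\to0$. Every schedule of cost at most $B$ satisfies
$$
G'(E)=\sum_\ell\delta_\ell\gamma_\ell\frac{\gamma_\ell}{1+\gamma_\ell^2E}\le\frac B{2\sqrt E}.\tag{13}
$$
Hence $B^2E_\infty\ge4\kappa(E_\infty)^2=4\epsilon^2-o(1)$.

For two rates, take the groups $(2,\sqrt B/2)$ and $(2\epsilon,\gamma)$, where $\gamma=(B-\sqrt B)/(2\epsilon)$. The first gives $EG'(E)>1\ge\kappa(E)$ for $E>4/B$. Fix $\xi>0$. For large $B$, the second gives
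$$
EG'(E)\ge2\epsilon\,\frac{1+\xi}{2+\xi}>\kappa(E)\qquad\text{for }(1+\xi)\gamma^{-2}\le E\le4/B .
$$
Lemma 1 gives $E_\infty\le(1+\xi)\gamma^{-2}$, which proves the last two limits.

For one rate we may take $\gamma=B/\delta$. The fixed point equation implies $\delta>\kappa(E_\infty)$ and
$$
B^2E_\infty=\frac{\kappa(E_\infty)\,\delta^2}{\delta-\kappa(E_\infty)} .
$$
If $E_\infty\to0$, then Lemma 1 and $EG'(E)<\delta$ force $\liminf\delta\ge M$. Conversely, for fixed $\delta>M$ the equation gives $E_\infty\to0$. The first limit is thus the infimum of $\epsilon\delta^2/(\delta-\epsilon)$ over $\delta>M$, which is its value at $\delta_*$.

The ratio of the limits is at least $M/(4\epsilon)$. Put $R=s\sigma_x^2/(1+s\sigma_x^2)$. The MMSE formula of [1, Section IV-B] is
$$
\frac{\psi(s)}{\epsilon\sigma_x^2}=1-R\,\mathbb E\,\frac{Z^2}{1+\frac{1-\epsilon}{\epsilon\sqrt{1-R}}\exp\big(-\frac{RZ^2}{2(1-R)}\big)} .
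$$
For fixed $s$ this tends to $1$ as $\epsilon\to0$, by dominated convergence. Hence $\liminf M/\epsilon\ge s\sigma_x^2$ for every $s$. ∎

The design rule in [1, Section IV-B] selects a solution of $2\sqrt E\,S(E)=B$, which is asymptotic to $4\epsilon^2/B^2$. This solution is a fixed point of the single-rate state evolution. When $M>2\epsilon$ and $B$ is large, Proposition 6 shows that it is not the largest fixed point, so AMP does not reach it. A second, faster rate that uses a vanishing fraction of the window recovers this value asymptotically.

### C. Gaussian Distribution

**Proposition 7.** *For Gaussian signals, $\mathrm{Err}^{\rm AMP}(B)=\mathrm{Err}_1^{\rm AMP}(B)$ for every $B$.*

*Proof.* Here $S(E)=1/E-1/V$ on $(0,V]$, so $2\sqrt E\,S(E)$ decreases from $\infty$ to $0$. Let it equal $B$ at $E^\dagger$. By (13), every schedule has $E_\infty\ge E^\dagger$. The single group with $\gamma^2=1/E^\dagger$ and $\delta=B\sqrt{E^\dagger}$ has $E^\dagger$ as a fixed point. It is the only one, since $EG'(E)$ increases and $ES(E)$ decreases. ∎

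This group has $\delta=2-2\delta^2/(VB^2)$, which is the optimum found in [1].

## V. Analysis in the Complex Domain

Now let the signal and matrix be complex, and the noise circular Gaussian. Define $\psi$ with $Z\sim\mathcal{CN}(0,1)$. Assume that $p_x$ is invariant under multiplication by $\mathrm i$, as it is for uniform square QAM and complex Bernoulli-Gaussian signals.

**AMP.** Apply the real Gaussian matrix of Section III to both parts of $\mathbf x$, and use denoisers that commute with multiplication by $\mathrm i$. The state evolution of [14] tracks a $2\times2$ error covariance. By symmetry this is a multiple of the identity, and its trace obeys the recursion of Section III. Lemma 1 and the limits in Propositions 6 and 7 are unchanged.

**Finite alphabets.** Estimate (5) holds with $a=d^2/4$. Each measurement has two real dimensions, so $\omega$ is doubled in Lemma 3. In Lemma 5 we use a circular Gaussian matrix. The pairwise bound becomes
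$$
\mathbb E\,e^{-\|\boldsymbol\Phi(\mathbf x-\mathbf x')\|^2/4}\le e^{-nG(d^2p/4)+O(1)},
$$
so $G/2$ is replaced by $G$ in Lemmas 4 and 5. The proof of Theorem 2 then applies with $H/2$ in place of $H$ in the bound on $\gamma_1$ and in the choice of $(\delta,\gamma)$. Part (b) is unchanged, and the leading terms in part (a) become
$$
\frac{d^2}{2H}B^2\log B\qquad\text{and}\qquad\frac{d^2}{4M}B^2 .
$$

## VI. Bounds for General Distributions

Here $p_x$ is any real distribution with $0<V<\infty$, or any such complex distribution with the symmetry of Section V. By Lemma 1, the derivative $G'$ determines the performance of AMP. We now show that $G$ itself limits every system.

**Lemma 8.** *If a system has MSE at most $D$, then its schedule satisfies*
$$
T(E):=\int_{S(E)}^\infty(\psi(u)-D)_+\,du\le G(E)\qquad\text{for all }E>0 .
$$

*Proof.* Let $\mathbf v_u=\sqrt u\,\mathbf x+\mathbf z'$, where $\mathbf z'$ is independent standard Gaussian noise. Condition all mutual informations on $\boldsymbol\Phi$, and put
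$$
f(u)=I(\mathbf x;\mathbf y\mid\mathbf v_u)=I(\mathbf x;\mathbf y)+I(\mathbf x;\mathbf v_u\mid\mathbf y)-I(\mathbf x;\mathbf v_u).
$$
Let $\tilde\psi(u)$ be the MMSE per element given $(\mathbf v_u,\mathbf y,\boldsymbol\Phi)$. Then $\tilde\psi\le\min\{\psi,D\}$.

The I-MMSE identity [10] states that, for an input of finite variance in a real Gaussian channel, the derivative of mutual information in the SNR is half the MMSE. Apply it to the prior and to the posterior given $\mathbf y$. For $k>h$,
$$
f(h)\ge f(h)-f(k)=\frac n2\int_h^k(\psi-\tilde\psi)\,du\ge\frac n2\int_h^k(\psi-D)_+\,du .
$$

The elements of $\mathbf x-\mathbb E[\mathbf x\mid\mathbf v_h]$ are uncorrelated and have variance $\psi(h)$. For a given row $\boldsymbol\phi_i$, the residual $y_i-\boldsymbol\phi_i\mathbb E[\mathbf x\mid\mathbf v_h]$ therefore has variance $1+\|\boldsymbol\phi_i\|^2\psi(h)$. The maximum-entropy bound and Jensen's inequality give
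$$
f(h)\le\frac12\sum_i\mathbb E\log\big(1+\|\boldsymbol\phi_i\|^2\psi(h)\big)\le\frac n2G(\psi(h)).
$$
Let $k\to\infty$ and take $h=S(E)$, for which $\psi(h)\le E$. In the complex domain, the factor $1/2$ is absent from both bounds. ∎

It is convenient to design schedules with a continuum of gains and then discretise them.

**Lemma 9.** *Let $0<D<V$, and let $\nu$ be a measure on $(0,\infty)$ of total mass less than $B$. If*
$$
\int\frac{g}{1+g^2E}\,\nu(dg)\ge S(E)\qquad\text{for }D\le E\le V,
$$
*then $\mathrm{Err}^{\rm AMP}(B)\le D$.*

*Proof.* Rescale $\nu$ to have mass $B$. The inequality then holds with a uniform positive margin. The integrand is at most $1/(2\sqrt D)$ and is $1$-Lipschitz in $g$. We can therefore discard a far tail of $\nu$ and round $g$ up to a finite grid while keeping strict inequality. Replace an atom of mass $\beta$ at $g$ by the group $(\beta/g,g)$. The integral becomes $G'(E)$, and Lemma 1 applies. ∎

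Define $J(D)=\int_0^{S(D)}\sqrt{\psi(u)}\,du$ for $D>0$, and $J=\int_0^\infty\sqrt{\psi(u)}\,du$.

**Theorem 10.** *Let $B>0$ and $0<D<V$.*

*(a) If $\mathrm{Err}(B)\le D$, then*
$$
B\ge\frac1\pi\int_0^\infty\frac{(\psi(u)-D)_+}{\sqrt{\psi(u)}}\,du\ge\frac{J(2D)}{2\pi}.
$$

*(b) If $B>2J(D)$, then $\mathrm{Err}^{\rm AMP}(B)\le D$.*

*(c) For every $c>4$,*
$$
\mathrm{Err}^{\rm AMP}(cB)\le\frac c{c-4}\,\mathrm{Err}(B).
$$

*Consequently,*
$$
J/\pi\le B_0\le B_0^{\rm AMP}\le\min\{2J,\,4B_0\}.\tag{14}
$$
*In particular, some finite budget permits arbitrarily small MSE if and only if $J<\infty$.*

*Proof.* (a) First suppose that some system of cost at most $B$ has MSE at most $D$. Integrate Lemma 8 against $E^{-3/2}\,dE$. Tonelli's theorem gives
$$
\int_0^\infty\frac{T(E)}{E^{3/2}}\,dE=2\int_0^\infty\frac{(\psi-D)_+}{\sqrt\psi}\,du,\qquad
\int_0^\infty\frac{G(E)}{E^{3/2}}\,dE=2\pi\sum_\ell\delta_\ell\gamma_\ell\le2\pi B .
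$$
If the infimum $\mathrm{Err}(B)$ is not attained, apply this with $D'>D$ and let $D'\downarrow D$. For the second inequality, use $\psi-D\ge\psi/2$ where $\psi\ge2D$.

(b) Let $\nu$ be the image of the measure $2\sqrt{\psi(u)}\,du$ on $(0,S(D))$ under $u\mapsto\psi(u)^{-1/2}$. Its mass is $2J(D)$. For $E\ge D$,
$$
\int\frac{g}{1+g^2E}\,\nu(dg)=\int_0^{S(D)}\frac{2\psi(u)}{\psi(u)+E}\,du\ge S(E),
$$
because the last integrand is at least $1$ for $u\le S(E)$. Apply Lemma 9.

(c) Take any $D'>\mathrm{Err}(B)$ and a system of cost at most $B$ with MSE at most $D'$. Let $\theta>c/(c-4)$. For $E\ge\theta D'$, Lemma 8 and Tonelli's theorem give
$$
\int_E^\infty\frac{G(v)}{v^2}\,dv\ge\int_0^\infty\frac{(\psi(u)-D')_+}{\max\{\psi(u),E\}}\,du\ge\Big(1-\frac1\theta\Big)S(E).
$$
The left side is a mixture of the form required in Lemma 9. Indeed,
$$
\int_E^\infty\frac{\log(1+\gamma^2v)}{v^2}\,dv
=\frac{\log(1+\gamma^2E)}E+\gamma^2\log\Big(1+\frac1{\gamma^2E}\Big)
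=\int_0^\infty\frac{g}{1+g^2E}\,2\min\Big\{1,\frac{\gamma^2}{g^2}\Big\}\,dg .
$$
The density $2\min\{1,\gamma^2/g^2\}$ has mass $4\gamma$. Hence the measure
$$
\nu(dg)=\frac{2\theta}{\theta-1}\sum_\ell\delta_\ell\min\{1,\gamma_\ell^2/g^2\}\,dg
$$
has mass at most $4\theta B/(\theta-1)<cB$. Lemma 9 gives $\mathrm{Err}^{\rm AMP}(cB)\le\theta D'$ when $\theta D'<V$, and this bound is trivial otherwise. Let $\theta\downarrow c/(c-4)$ and $D'\downarrow\mathrm{Err}(B)$.

Finally, (14) follows by letting $D\to0$ in (a) and (b), and by applying (c) with $B>B_0$. ∎

The construction in (c) uses only the schedule of the given system. It does not depend on that system's matrix or decoder.

By (5), every finite alphabet has $J<\infty$. Gaussian and Bernoulli-Gaussian distributions have $J=\infty$. Finite entropy is not sufficient for $J<\infty$. For example, let $X=2^{-k}$ with probability $2^{-k}$ for $k\ge1$, and centre it. Revealing $X$ unless it is the $k$-th or $(k+1)$-th point shows that $\psi(4^k)\ge c_0\,8^{-k}$ for a constant $c_0>0$. Therefore $J\ge4^k\sqrt{\psi(4^k)}\to\infty$.

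## VII. Conclusions

Under quadratically decreasing SNR, the number of sampling rates is a design variable in its own right. With AMP, one rate is optimal for Gaussian signals, and two are asymptotically optimal for Bernoulli-Gaussian signals at high SNR. For finite alphabets, the number of rates sets the height of a tower of exponentials, and no matrix or decoder increases that height. With unrestricted rates, the integral of $\sqrt\psi$ determines the budget for vanishing error to within a factor $2\pi$.

These are limits of the model (1), with unbounded dimension and no other source of noise. We have not treated noise added before sampling or quantisation error. The exact value of $B_0$ and the best constants in Theorem 10 remain open.

## Appendix

### A. Proof of (5)

Sharper asymptotics are given in [16], but the following argument suffices. Let $Q$ be the Gaussian tail function. Rounding to the nearest point gives $\psi(s)\le2\Delta^2Q(d\sqrt s/2)$. Revealing $X$ unless it belongs to a fixed closest pair gives $\psi(s)\ge\frac12p_{\min}d^2Q(d\sqrt s/2)$, where $p_{\min}$ is the smallest atom. Hence $\log\psi(s)\sim-as$.

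By the I-MMSE identity, $\chi(s)=\frac12\int_s^\infty\psi(u)\,du$. This function is convex and decreasing, and has the same exponent. In the complex domain, the argument of $Q$ is $d\sqrt{s/2}$, and otherwise only constant factors change.

### B. Proof of (6)

Put $v_i=cf_c^{(i)}(u)$, with $v_0=cu$. Then $\log v_i=v_{i-1}+\log c$. For large $u$, every $v_i$ is at least $2+2|\log c|$. The logarithm is $\frac12$-Lipschitz on $[2,\infty)$, so
$$
|w-v_i|\le2|\log c|\quad\Longrightarrow\quad|\log w-v_{i-1}|\le2|\log c| .
$$
Start from $w=\log f_c^{(k)}(u)=v_{k-1}$ and apply this implication $k-1$ times.
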